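# Truncated PBS time stepping methods for a class of complex symmetric evolution equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The parameterized block splitting (PBS) method reduces a complex symmetric system to real positive definite solves. Such systems arise in implicit time steps for $u'+(K+iL)u=\phi(u)$, where $K,L$ are real, symmetric and positive semi-definite. We ask whether stability survives when each step receives only a fixed number of PBS sweeps. We assume neither that $K,L$ commute nor that $K$ dominates $L$.

With PBS parameters $\zeta=\alpha=1$, backward Euler with two sweeps and BDF2 with three sweeps are unconditionally stable. For globally Lipschitz $\phi$, treated explicitly, they converge with orders one and two, with no step size restriction. For $\phi=0$, $0<\alpha<2\zeta$, and A-stable one-step methods whose stability function $R$ has a single real pole, we prove a dichotomy. If $|R(\infty)|<1$, every sufficiently large even number of sweeps is unconditionally stable. If $|R(\infty)|=1$, as for Crank–Nicolson, every number $l\ge3$ of sweeps is unstable on some $3\times3$ problem. Consequently, for the linear problem, every classical order is attained by an unconditionally stable method with a fixed number of real positive definite solves per step.

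**Keywords** Parameterized block splitting · Modified Newton-PBS method · Incomplete iteration · Unconditional stability · Ginzburg–Landau equation

**Mathematics Subject Classification** 65F10 · 65L20 · 65M12

## 1 Introduction

Let $K,L\in\mathbb R^{n\times n}$ be symmetric and positive semi-definite. We consider the evolution equation

$$u'+Au=\phi(u),\qquad A=K+iL. \tag{1.1}$$

It includes space discretizations of Ginzburg–Landau equations and, for $K=0$, of Schrödinger equations. An implicit step of length $\tau$ leads to systems

$$(W+iT)v=b,\qquad W=I+hK,\quad T=hL, \tag{1.2}$$

where $h$ is a fixed positive multiple of $\tau$.

Many splitting iterations solve (1.2) using only real coefficient matrices, among them the preconditioned MHSS method [1] and Huang's PBS method [2]. Zhang, Wu, Xiao and Xie [3] combined PBS with the modified Newton method. Their first test problem for the resulting MN-PBS method is one implicit step for an equation of Ginzburg–Landau type, and their tables show that one sweep per Newton half-step is usually enough.

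These works study a single system, solved to a tolerance. In a simulation, the error left by one step enters all later steps. It is therefore natural to ask: *if every time step receives the same small number of sweeps, is the resulting method still unconditionally stable?*

For parabolic problems with a self-adjoint coercive principal part, incomplete iteration was analyzed by Douglas, Dupont and Ewing [4], Bramble and Sammon [5], and Bramble, Pasciak, Sammon and Thomée [6]. Those analyses rely on diffusion, which may be absent in (1.1). Implicit–explicit methods [7] also need only real solves, but they require the explicit operator $L$ to be dominated by $K$. Southworth et al. [8] solve implicit Runge–Kutta systems using real solves inside a Krylov iteration that is run to convergence.

The closest earlier work known to us is the Gauss–Seidel projection method of Wang, García-Cervera and E [9] for the Landau–Lifshitz equation. The idea that a Gauss–Seidel ordering of heat solves can stabilize a dispersive equation is theirs. Their method has order one, and its stability analysis concerns a linear model built from the Laplacian alone. We know of no earlier result that gives unconditional stability with a fixed number of real positive definite solves for all pairs $K,L$ in (1.1).

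Our starting point is that a truncated PBS iteration solves a perturbed equation exactly. The perturbation is symmetric, and it has a favorable sign when the number of sweeps is even. This leads to the following results.

- For $\zeta=\alpha=1$, backward Euler with two sweeps and BDF2 with three sweeps are unconditionally stable (Theorem 4.1). On a linear problem, two sweeps are exactly one MN-PBS step with one sweep per half-step. For globally Lipschitz $\phi$, the error bounds depend on the regularity of the solution but not otherwise on $K,L$ (Theorem 4.2).
- For $\phi=0$, $0<\alpha<2\zeta$, and A-stable one-step methods with a single real pole, some fixed number $l\ge3$ of sweeps is unconditionally stable if and only if $|R(\infty)|<1$ (Theorem 4.3). Every classical order can be reached (Corollary 4.1).
- For the $\theta$-method with $\zeta=\alpha=1$, the least $l\ge3$ that excludes exponential growth for all $K,L$ is $\log_2\frac1{2\theta-1}+O(1)$ (Theorem 4.4).

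Throughout, $\mathbb C^n$ is regarded as a real space with inner product $(x,y)=\operatorname{Re}x^*y$ and norm $\|\cdot\|$. Eigenvalues of a real-linear map are those of its real $2n\times2n$ matrix. For positive semi-definite $B$ we write $\|x\|_B^2=x^*Bx$. We also put $|x|_h^2=h\,x^*Kx$, so that $\|x\|_W^2=\|x\|^2+|x|_h^2$.

The paper is arranged as follows. Section 2 derives the perturbed equation, and Section 3 defines the time stepping methods. Section 4 analyzes stability and convergence. Section 5 contains examples, and Section 6 concludes.

## 2 The parameterized block splitting (PBS) method

In complex notation, the method of [2, 3] reads as follows.

**Algorithm 1** (one PBS sweep for (1.2), with parameters $\zeta,\alpha>0$)

1. Solve $(W+\zeta T)y=\operatorname{Re}\big[(1-i\zeta)(b-(W+iT)v)\big]$ and replace $v$ by $v+y$.
2. Solve $(\alpha W+T)z=\operatorname{Im}\big[b-(W+iT)v\big]$ and replace $v$ by $v+(1+i\alpha)z$.

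The sweep is real-linear but not complex-linear. Define

$$\lambda(\mu)=\frac{\mu[\zeta\alpha+1+(\zeta-\alpha)\mu]}{(\alpha+\mu)(1+\zeta\mu)}=1-\frac{\alpha(1+\mu^2)}{(\alpha+\mu)(1+\zeta\mu)},$$

$$f_l(\mu)=\frac{1+\mu^2}{\mu}\,\frac{\lambda(\mu)^l}{1-\lambda(\mu)^l},\qquad g_l(\mu)=\frac{f_l(\mu)}{\mu}.$$

Since $f_l(\mu)=O(\mu^{l-1})$ as $\mu\to0$, the function $f_l$ extends continuously to $0$. So does $g_l$ when $l\ge2$.

**Lemma 2.1** *Suppose that $|\lambda|<1$ on the spectrum of $W^{-1}T$. The result of $l$ sweeps started at $v_0$ is the unique solution $v$ of*

$$(W+iT)v=b+Wf_l(W^{-1}T)\operatorname{Im}(v-v_0). \tag{2.1}$$

*Proof* A real congruence diagonalizes $W$ and $T$, so we may take $W=1$ and $T=\mu\ge0$. Let $v_*$ be the exact solution, and write the error as $e=v_*-v=\tilde y+(1+i\alpha)\tilde z$ with $\tilde y,\tilde z$ real. Step 1 changes only $\tilde y$ and enforces

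$$(1+\zeta\mu)\tilde y+[\zeta\alpha+1+(\zeta-\alpha)\mu]\tilde z=0.$$

Step 2 changes only $\tilde z$ and enforces $\mu\tilde y+(\alpha+\mu)\tilde z=0$. Thus each sweep multiplies $\operatorname{Im}e=\alpha\tilde z$ by $\lambda$ and leaves $(1+i\mu)e$ real. For $\mu>0$, the error after $l$ sweeps is therefore

$$e_l=(i-1/\mu)\,\lambda^l\operatorname{Im}e_0. \tag{2.2}$$

It follows that

$$(1+i\mu)v-b=(\mu+1/\mu)\lambda^l\operatorname{Im}e_0,\qquad \operatorname{Im}(v-v_0)=(1-\lambda^l)\operatorname{Im}e_0.$$

This gives (2.1), and the case $\mu=0$ follows by continuity. The real $2\times2$ matrix of (2.1) has determinant $(1+\mu^2)/(1-\lambda^l)\ne0$, which proves uniqueness. □

**Lemma 2.2** *(i) Let $0<\alpha<2\zeta$. Then $\sup_{\mu\ge0}|\lambda|<1$, and $\sup_{\mu\ge0}|g_l|\to0$ as $l\to\infty$. Moreover, $g_l\ge0$ if $l$ is even or $\alpha\le\zeta$.*

*(ii) Let $\zeta=\alpha=1$. Then $0\le g_l\le2^{4-l}$ for $l\ge2$, and $g_l\le27/32$ for $l\ge3$.*

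*Proof* (i) The second formula for $\lambda$ gives $|\lambda|<1$ on $[0,\infty]$, so $\varrho=\sup|\lambda|<1$. The function $\lambda^2(1+\mu^{-2})$ is bounded, whence $\sup|g_l|=O(\varrho^l)$. The statement about the sign follows from the first formula.

(ii) Here $\lambda=2\mu/(1+\mu)^2\in[0,\frac12]$ and

$$g_l=\frac{4\lambda^{l-2}}{(1+\mu)^2(1+\lambda+\dots+\lambda^{l-1})}\le2^{4-l}.$$

For $l\ge3$ we also have $g_l\le8\mu/(1+\mu)^4\le27/32$. □

## 3 The truncated PBS time stepping methods

Let $S_lw$ denote the result of $l$ sweeps for $(I+hA)v=w$, started at $v_0=w$. The real-linear map $S_l$ approximates $S=(I+hA)^{-1}$.

Let $P$ be a real polynomial of degree $s$, let $\gamma>0$, and suppose that

$$R(z)=P\Big(\frac1{1+\gamma z}\Big)=1-z+O(z^2). \tag{3.1}$$

This form covers the stability functions of singly diagonally implicit Runge–Kutta methods. A-stability means that $|P|\le1$ on the disc $\mathcal D=\{\nu:|2\nu-1|\le1\}$, and $R(\infty)=P(0)$.

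**Algorithm 2** (one-step method for $\phi=0$) Put $h=\gamma\tau$ and compute $u_{k+1}=P(S_l)u_k$.

Each step uses $2sl$ real solves. For $\zeta=\alpha=1$, all of them have the matrix $I+h(K+L)$. The $\theta$-method corresponds to $\gamma=\theta$ and $P(\nu)=1+(\nu-1)/\theta$.

**Algorithm 3** (BDF$r$ for (1.1), $r=1,2$)

1. For $r=1$, put $h=\tau$ and $w=\hat u=u_k$. For $r=2$, put $h=\frac23\tau$, $w=\frac43u_k-\frac13u_{k-1}$ and $\hat u=2u_k-u_{k-1}$.
2. Obtain $u_{k+1}$ by $l$ sweeps for $(I+hA)v=w+h\phi(\hat u)$, started at $\hat u$.

**Remark 3.1** For fixed $K,L$, Lemma 2.1 gives $S_l=S+O(h^l)$. Hence Algorithm 2 retains the classical order $r$ of $R$ when $l\ge r+1$.

One sweep is not consistent. Indeed, $f_1(0)=\zeta+1/\alpha$, so for $l=1$ the method approximates the different equation $u'-(\zeta+1/\alpha)\operatorname{Im}u'+Au=0$.

For an affine system, restarting PBS on the residual equation is the same as continuing it. One MN-PBS step with inner counts $l_k,m_k$ therefore equals $l_k+m_k$ sweeps.

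## 4 Stability and convergence of the truncated PBS methods

**Definition 4.1** A method is *unconditionally stable* if, for $\phi=0$, $\|u_k\|_W$ is at most a constant times the sum of the $W$-norms of the starting values. The constant must be independent of $n,K,L,\tau$ and $k$.

**Assumption 4.1** We have $l\ge2$, and every eigenvalue $\mu$ of $W^{-1}T$ satisfies $|\lambda(\mu)|<1$ and $0\le g_l(\mu)\le\beta$.

Under this assumption, put $G=g_l(W^{-1}T)$. The matrix $WG$ is symmetric and positive semi-definite, and $\|Gy\|_W^2\le\beta\|y\|_{WG}^2$. The perturbation matrix in (2.1) is $hLG$.

### 4.1 Energy estimates

**Lemma 4.1** *Let Assumption 4.1 hold. Let $v$ be the result of $l$ sweeps for $(I+hA)v=w$, started at $\hat u$, and put $d=\operatorname{Im}(v-\hat u)$. Then*

$$(v-w,v)+|v|_h^2\le-d^TWG\operatorname{Im}(v-w)+\sqrt\beta\,\|d\|_{WG}\,|w|_h. \tag{4.1}$$

*In particular,*

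$$(S_lw-w,S_lw)+|S_lw|_h^2\le\tfrac\beta4|w|_h^2. \tag{4.2}$$

*Proof* By Lemma 2.1, $v-w+hAv=hLGd$. Taking the inner product with $v$ gives

$$(v-w,v)+|v|_h^2=(Gd)^ThL\operatorname{Re}v.$$

The perturbation $hLGd$ is real, so the imaginary part of the equation is unperturbed:

$$hL\operatorname{Re}v=-W\operatorname{Im}(v-w)-hK\operatorname{Im}w.$$

Substitute this and use $|Gd|_h\le\|Gd\|_W\le\sqrt\beta\|d\|_{WG}$ to obtain (4.1). If $\hat u=w$, the right side of (4.1) is $-x^2+\sqrt\beta\,x|w|_h$ with $x=\|d\|_{WG}$. This is at most $\frac\beta4|w|_h^2$. □

**Theorem 4.1** *Let Assumption 4.1 hold and let $\phi=0$.*

*(i) If $\frac12<\theta\le1$ and $\beta\le4(2\theta-1)^2$, the truncated $\theta$-method does not increase*

$$\|u_k\|^2+2(2\theta-1)|u_k|_h^2.$$

*This remains true if $L$ changes from step to step, provided Assumption 4.1 holds at each step.*

*(ii) If $\beta\le24/25$, truncated BDF2 does not increase*

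$$\mathcal E_k=\tfrac16\big(\|u_k\|^2+\|2u_k-u_{k-1}\|^2\big)+\tfrac13\|\operatorname{Im}(u_k-u_{k-1})\|_{WG}^2+|u_k|_h^2+\tfrac15|u_{k-1}|_h^2.$$

*In particular, for $\zeta=\alpha=1$, backward Euler with $l\ge2$ and BDF2 with $l\ge3$ are unconditionally stable.*

*Proof* (i) Put $v=S_lu_k=\theta u_{k+1}+(1-\theta)u_k$. Expanding the squares gives

$$(v-u_k,v)=\tfrac\theta2\big(\|u_{k+1}\|^2-\|u_k\|^2+(2\theta-1)\|u_{k+1}-u_k\|^2\big),$$

$$|v|_h^2=\theta(2\theta-1)\big(|u_{k+1}|_h^2-|u_k|_h^2\big)+(2\theta-1)^2|u_k|_h^2+\theta(1-\theta)|u_{k+1}+u_k|_h^2.$$

Insert these identities into (4.2). The resulting energy does not involve $L$, so $L$ may vary.

(ii) Put $\delta_k=\operatorname{Im}(u_k-u_{k-1})$. In (4.1) we have $d=\delta_{k+1}-\delta_k$ and $\operatorname{Im}(v-w)=\frac23\delta_{k+1}+\frac13d$. The right side of (4.1) is therefore

$$-\tfrac13\big(\|\delta_{k+1}\|_{WG}^2-\|\delta_k\|_{WG}^2\big)-\tfrac23\|d\|_{WG}^2+\sqrt\beta\|d\|_{WG}|w|_h.$$

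The last two terms together are at most

$$\tfrac{3\beta}8|w|_h^2\le\tfrac9{25}\cdot\tfrac53\big(\tfrac43|u_k|_h^2+\tfrac13|u_{k-1}|_h^2\big)=\tfrac45|u_k|_h^2+\tfrac15|u_{k-1}|_h^2.$$

On the left side we use the G-stability identity of BDF2 [10, Sect. V.6]:

$$6(v-w,v)=\|u_{k+1}\|^2+\|2u_{k+1}-u_k\|^2-\|u_k\|^2-\|2u_k-u_{k-1}\|^2+\|u_{k+1}-2u_k+u_{k-1}\|^2.$$

Combining these relations gives $\mathcal E_{k+1}\le\mathcal E_k$. The quantity $\mathcal E_k$ is equivalent to $\|u_k\|_W^2+\|u_{k-1}\|_W^2$ with absolute constants. The final assertion now follows from Lemma 2.2(ii). □

**Theorem 4.2** *Let $\phi$ be globally Lipschitz with constant $\Lambda$, and let $U\in C^{r+1}[0,t_*]$ solve (1.1). Let Assumption 4.1 hold, with $\beta\le4$ if $r=1$ and $\beta\le24/25$ if $r=2$. Then, for every $\tau>0$ and $k\tau\le t_*$, Algorithm 3 satisfies*

$$\|u_k-U(k\tau)\|\le Ce^{C\Lambda t_*}\Big[\sum_{j<r}\|u_j-U(j\tau)\|_W+\tau^r\!\int_0^{t_*}\!\big(\|U^{(r+1)}\|+\Lambda\|U^{(r)}\|+\|LU^{(r)}\|\big)dt\Big],$$

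*where $C$ is an absolute constant.*

*Proof* Let $Zb$ be the result of $l$ sweeps for (1.2), started at $0$. On a mode with $\mu>0$, formula (2.2) gives

$$|e_l|^2\le g_l\lambda^l(1-\lambda^l)|v_*|^2\le|v_*|^2.$$

On a mode with $\mu=0$ we have $e_l=0$. Hence $\|Zb\|_W\le2\|b\|_{W^{-1}}$.

By Lemma 2.1, the method is

$$u_{k+1}-w+hAu_{k+1}=h\phi(\hat u)+hLG\operatorname{Im}(u_{k+1}-\hat u).$$

Let $U_k=U(k\tau)$, and form $w_U,\hat U$ from these values as in Algorithm 3. The exact solution satisfies the same equation up to the defect

$$\xi_k=\big[U_{k+1}-w_U-hU'((k+1)\tau)\big]+h\big[\phi(U_{k+1})-\phi(\hat U)\big]-hLG\operatorname{Im}(U_{k+1}-\hat U).$$

Since $G$ commutes with $W^{-1}L$, we have $\|LGy\|_{W^{-1}}\le\beta\|Ly\|_{W^{-1}}\le\beta\|Ly\|$. Taylor's formula then gives

$$\|\xi_k\|_{W^{-1}}\le C\tau^r\int_{(k+1-r)\tau}^{(k+1)\tau}\big(\|U^{(r+1)}\|+\Lambda\|U^{(r)}\|+\|LU^{(r)}\|\big)dt.$$

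By real linearity, the new error is the homogeneous step applied to the old errors, plus $Z\big(h\phi(\hat u)-h\phi(\hat U)-\xi_k\big)$. Let $x_k$ be the square root of the energy from Theorem 4.1, evaluated on the errors. Then

$$x_{k+1}\le(1+C\Lambda\tau)x_k+C\|\xi_k\|_{W^{-1}}.$$

The discrete Gronwall inequality completes the proof. □

### 4.2 The criterion for one-step methods

The following lemma is the usual sum-of-squares identity behind von Neumann's inequality (cf. [11]). We record it because we need the spanning property.

**Lemma 4.2** *Let $P$ be a real polynomial of degree $s\ge1$ with $|P|\le1$ on $\mathcal D$. There are real polynomials $a_1,\dots,a_{2s}$, spanning the polynomials of degree less than $s$, such that*

$$\|w\|^2-\|P(X)w\|^2\ge\sum_j\big(\|a_j(X)w\|^2-\|(2X-I)a_j(X)w\|^2\big)$$

*for every real-linear map $X$ and every vector $w$.*

*Proof* Write all polynomials in the variable $x=2\nu-1$. By the Fejér–Riesz theorem, there is a real polynomial $B$ of degree at most $s$ with $|P|^2+|B|^2=1$ on $|x|=1$. Let $c_j\in\mathbb R^2$ be the coefficient of $x^j$ in the pair $(P,B)$. Then $\sum_kc_k\cdot c_{k+j}$ equals $1$ for $j=0$ and $0$ for $j>0$.

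Take as the $a_j$ the components of $\sum_{i\ge0}c_{i+k}x^i$, for $k=1,\dots,s$. The first components have exact degrees $s-k$, so they span. Comparing coefficients gives

$$1-P(x)P(y)-B(x)B(y)=(1-xy)\sum_ja_j(x)a_j(y).$$

Replace $x^iy^j$ by $((2X-I)^iw,(2X-I)^jw)$ and drop the term containing $B$. □

The eigenvalues of the exact resolvent $S$ lie in $\mathcal D$. Those of $S_l$ can leave $\mathcal D$ near the origin.

**Lemma 4.3** *Let $0<\alpha<2\zeta$, $l\ge3$ and $h>0$. Fix $m>0$ with $\lambda(m)\ne0$. For all small $\eta>0$ there are positive semi-definite $K,L\in\mathbb R^{3\times3}$ for which $S_l$ has an eigenvalue*

$$\nu=-\eta^5|f_l(m)|\,x_\eta,\qquad x_\eta\to1+2\sqrt2\,i\quad(\eta\to0).$$

*If $\zeta=\alpha=m=1$, the admissible range of $\eta$ and the convergence are uniform in $l\ge3$.*

*Proof* Put $\epsilon=\eta^5|f_l(m)|$ and $c=\sqrt{288m}$, and define

$$M_0=\begin{pmatrix}2&1&0\\1&2&c\\0&c&c^2\end{pmatrix},\qquad D=\operatorname{diag}(1,1,\eta^{-1}),\qquad N=\operatorname{diag}(\eta^2,0,m).$$

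The matrix $M=\epsilon DM_0D$ is positive definite, and $\|M\|\le1$ for small $\eta$. Hence

$$hK=M^{-1}-I,\qquad hL=M^{-1/2}NM^{-1/2}$$

are positive semi-definite. Apply the congruence by $M^{1/2}$ to (2.1). It shows that $\nu\neq0$ is an eigenvalue of $S_l$ exactly when the system

$$(I-M/\nu)p=\big(N+(1-1/\nu)f_l(N)\big)q,\qquad(I-M/\nu)q=-Np$$

has a nonzero solution $p,q\in\mathbb C^3$.

Set $\nu=-\epsilon x$, and replace $p,q$ by $\eta^{-2}D^{-1}p$ and $D^{-1}q$. With $J=\operatorname{diag}(1,0,m)$, the system becomes

$$(D^{-2}+M_0/x)p=\big(\eta^4J+(\epsilon+1/x)F\big)q,\qquad(D^{-2}+M_0/x)q=-Jp, \tag{4.3}$$

where

$$F=\operatorname{diag}\Big(\frac{f_l(\eta^2)}{\eta^3|f_l(m)|},\ 0,\ \pm\frac1\eta\Big).$$

Since $l\ge3$, we have $f_l(\eta^2)=O(\eta^4)$, so $F_{11}=O(\eta)$.

Multiply the third equation of (4.3) by $\pm\eta x$, and the other five by $x$. As $\eta\to0$, the $6\times6$ coefficient matrix converges, locally uniformly in $x$. The limit system is equivalent to $q_3=0$ together with

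$$(x+2)p_1+p_2=0,\qquad p_1+(x+2)p_2+cp_3=0,$$

$$(x+2)q_1+q_2=-xp_1,\qquad q_1+(x+2)q_2=0,\qquad cq_2=-mxp_3.$$

Put $\chi=(x+2)^2-1$. If $x\chi\ne0$, the first four equations give $p_1=cp_3/\chi$ and $q_2=xp_1/\chi$. By the last equation, a nonzero solution exists exactly when $\chi^2=-288$.

The limiting determinant is thus not identically zero. It vanishes at $x=1+2\sqrt2\,i$, where $\chi=12\sqrt2\,i$. Rouché's theorem gives the roots $x_\eta$.

Finally, let $\zeta=\alpha=m=1$ and $\eta\le\frac12$. Then

$$2^{1-l}\le f_l(1)\le\tfrac27,\qquad \frac{f_l(\eta^2)}{f_l(1)}\le2\eta^{-2}(4\eta^2)^l\le128\eta^4.$$

All the estimates above are therefore uniform in $l\ge3$. □

**Theorem 4.3** *Let $0<\alpha<2\zeta$, and let $R$ in (3.1) be A-stable.*

*(i) Suppose that $|R(\infty)|<1$. There are $\kappa>0$ and $l_0$, depending only on $P,\zeta,\alpha$, such that Algorithm 2 does not increase $\|u_k\|^2+\kappa|u_k|_h^2$ for any even $l\ge l_0$ and any $K,L,\tau$. If $\alpha\le\zeta$, odd $l\ge l_0$ are also allowed.*

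*(ii) Suppose that $|R(\infty)|=1$. For every $l\ge3$ and $\tau>0$, there are positive semi-definite $K,L\in\mathbb R^{3\times3}$ for which $P(S_l)$ has spectral radius greater than one.*

*Proof* (i) Let Assumption 4.1 hold. Inequality (4.2) can be rewritten as

$$\|y\|^2-\|(2S_l-I)y\|^2\ge4|S_ly|_h^2-\beta|y|_h^2. \tag{4.4}$$

The polynomials of Lemma 4.2 span, so there are $c_1,c_2>0$, depending only on $P$, such that

$$c_1\sum_{i<s}|S_l^iy|_h^2\le\sum_j|a_j(S_l)y|_h^2\le c_2\sum_{i<s}|S_l^iy|_h^2.$$

Put $\Sigma=\sum_{i=1}^s|S_l^iw|_h^2$. Lemma 4.2 and (4.4), applied with $y=a_j(S_l)w$, give

$$\|w\|^2-\|P(S_l)w\|^2\ge4c_1\Sigma-\beta c_2\big(|w|_h^2+\Sigma\big).$$

Let $\omega=(1-P(0)^2)/2>0$. The triangle inequality and Young's inequality give a constant $c_3>0$, depending only on $P$, with

$$|P(S_l)w|_h^2\le(1-\omega)|w|_h^2+c_3\Sigma.$$

Choose $\kappa=2c_1/c_3$. If $\beta c_2\le\min\{2c_1,\kappa\omega\}$, the last two inequalities yield

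$$\|P(S_l)w\|^2+\kappa|P(S_l)w|_h^2\le\|w\|^2+\kappa|w|_h^2.$$

By Lemma 2.2(i), this condition on $\beta$ holds for the stated values of $l$, uniformly in $K,L,\tau$.

(ii) Write $P(\nu)/P(0)=1+a\nu^j+O(\nu^{j+1})$ with real $a\ne0$. Every ray from $0$ with argument $\varphi\in(-\frac\pi2,\frac\pi2)$ initially lies in $\mathcal D$. Hence $a\cos j\varphi\le0$ for all such $\varphi$, which forces $j=1$ and $a<0$. For the eigenvalue $\nu=-\epsilon x_\eta$ of Lemma 4.3, we obtain

$$|P(\nu)|=1+|a|\,\epsilon\operatorname{Re}x_\eta+O(\epsilon^2)>1$$

when $\eta$ is small. □

**Remark 4.1** The scalar test equation cannot detect this instability. Suppose that $K,L$ commute and $g_l\ge0$. On a common eigenvector, let $hK$ and $hL$ take the values $a$ and $b$. Each nonzero eigenvalue $\nu$ of $S_l$ gives a root $\sigma=1-1/\nu$ of

$$(\sigma+a)^2+b^2+\sigma b^2g_l\big(b/(1+a)\big)=0.$$

The coefficients are nonnegative, so $\operatorname{Re}\sigma\le0$, that is, $\nu\in\mathcal D$. For commuting pairs, every A-stable method (3.1), including Crank–Nicolson, thus has spectral radius at most one.

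**Corollary 4.1** *For every $r\ge1$, there is an unconditionally stable instance of Algorithm 2 of classical order at least $r$, whose steps use a fixed number of real solves with $I+\tau(K+L)$. If $K,L$ commute, it satisfies*

$$\|u_k-e^{-k\tau A}u_0\|\le C_r\,k\tau^{r+1}\|A^{r+1}u_0\|.$$

*Proof* Take $\zeta=\alpha=\gamma=1$ and an integer $j$ with $2j-1\ge r$. Let $R_0$ be the $(j-1,j)$ Padé approximant of $e^{-z}$, with denominator $Q$. It has order $2j-1$, its poles lie in $\operatorname{Re}z<0$, and

$$1-|R_0(iy)|^2=\frac{cy^{2j}}{|Q(iy)|^2}\qquad(y\in\mathbb R)$$

for some $c>0$ [10, Sects. IV.3–IV.4].

The function $\psi(\nu)=R_0(1/\nu-1)$ is therefore holomorphic near $\mathcal D$ and vanishes at $0$. On $\partial\mathcal D$ it satisfies $1-|\psi|\ge c'|1-\nu|^{2j}$ for some $c'>0$.

Write $\psi=P_0+(1-\nu)^{2j}\psi_1$, where $P_0$ is the Taylor polynomial of degree $2j-1$ at $1$. Replace $\psi_1$ by a Taylor polynomial about $\frac12$ whose error on $\mathcal D$ is less than $\min\{c',1\}$. The resulting real polynomial $P$ satisfies $|P|\le1$ on $\mathcal D$ and $|P(0)|<1$, and it has order at least $r$. Apply Theorem 4.3(i) and Remark 3.1 with $l\ge\max\{l_0,r+1\}$.

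If $K,L$ commute, consider a mode on which $\tau A$ takes the value $z$. The energy on this mode is a multiple of the squared modulus, so both $P(S_l)$ and $e^{-z}$ are contractions. Their difference has norm at most $C_r|z|^{r+1}$. This follows from Lemma 2.1 for small $|z|$ and from contractivity otherwise. Telescoping and summing over the modes give the error bound. □

### 4.3 The number of sweeps near the Crank–Nicolson method

**Theorem 4.4** *Let $\zeta=\alpha=1$, $\frac12<\theta\le1$ and $l\ge3$. There is an absolute constant $c$ such that the amplification matrix of the truncated $\theta$-method has*

*(i) spectral radius at most one for all $K,L,\tau$, if $l\ge\log_2\frac1{2\theta-1}+5$;*

*(ii) spectral radius greater than one for some $3\times3$ pair $K,L$, if $l<\log_2\frac1{2\theta-1}-c$.*

*Proof* (i) By Lemma 2.2(ii), Assumption 4.1 holds with $\beta=2^{4-l}\le(2\theta-1)/(2\theta)$. Suppose that $S_l$ has an eigenvalue $\nu$ with $|1+(\nu-1)/\theta|>1$. Then $\nu\ne0,1$, and $\sigma=1-1/\nu=a+ib$ satisfies

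$$\frac a{|\sigma|^2}=1-\operatorname{Re}\frac1{1-\nu}>\frac{2\theta-1}{2\theta}\ge\beta. \tag{4.5}$$

By conjugation, we may assume $b\ge0$. Let $(p,q)\in\mathbb C^{2n}$ be an eigenvector, and put $y_\pm=p\pm iq$ and $\Psi=TG$. Lemma 2.1 gives

$$(\sigma I+hK\pm iT)y_\pm=\sigma\Psi q.$$

Since $0\preceq\Psi\preceq\beta T$, we have $|y^*\Psi q|\le\beta\|y\|_T\|q\|_T$ for all $y$.

Multiply the first equation by $y_+^*$ and the second by $\bar\sigma y_-^*$. Taking imaginary parts gives

$$\|y_+\|_T\le\beta|\sigma|\,\|q\|_T,\qquad a\|y_-\|_T\le\beta|\sigma|^2\|q\|_T.$$

Because $|\sigma|\le|\sigma|^2/a$, it follows that

$$2\|q\|_T\le\|y_+\|_T+\|y_-\|_T\le\frac{2\beta|\sigma|^2}a\|q\|_T.$$

By (4.5), $\|q\|_T=0$, so $\Psi q=0$. Since $a>0$, the two equations now give $y_\pm=0$. This is a contradiction.

(ii) By the uniform part of Lemma 4.3, there is a single $\eta>0$ such that, for every $l\ge3$, some $3\times3$ pair gives an eigenvalue with $\operatorname{Re}\nu\le-\eta^52^{-l}$. If $\eta^52^{-l}>2\theta-1$, then $\operatorname{Re}\big(1+(\nu-1)/\theta\big)<-1$. Take $c=5\log_2(1/\eta)$. □

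## 5 Examples

The following examples are analytical applications of Section 4. No timings are reported.

**Example 5.1** The linear part of [3, Example 5.1] satisfies $L\preceq K/2$, so the eigenvalues of $W^{-1}T$ lie in $[0,\frac12]$. The parameters used there are $(\zeta,\alpha)=(0.10,3.85)$. On this interval,

$$|\lambda(\mu)|\le0.36\mu,\qquad0\le g_2(\mu)\le\frac{0.36^2\cdot1.25}{1-0.18^2}<0.17.$$

Theorems 4.1 and 4.2 therefore apply to BDF2 with only two sweeps, for every pair with $0\preceq L\preceq K/2$. On the linear problem, one MN-PBS step per time step thus gives a second-order method that is stable for all meshes and step sizes.

**Example 5.2** Consider

$$u_t-\nabla\cdot(a\nabla u)-i\nabla\cdot(b\nabla u)+i|u|^2u=0$$

with homogeneous Dirichlet conditions and bounded coefficients $a(x),b(x)\ge0$. Either coefficient may vanish on part of the domain. Conservative finite differences give positive semi-definite matrices $K,L$, which do not commute in general.

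At step $k$, replace $L$ by $L+\operatorname{diag}(|u_k|^2)$ and take a backward Euler step with two sweeps and $\zeta=\alpha=1$. This costs four real solves with one matrix. By Theorem 4.1(i),

$$\|u_{k+1}\|^2+2\tau\,u_{k+1}^*Ku_{k+1}\le\|u_k\|^2+2\tau\,u_k^*Ku_k.$$

There is no restriction on the mesh, the step size, the size of the data, or the ratio $b/a$.

## 6 Conclusions

A fixed number of PBS sweeps defines a time stepping method whose stability can be analyzed without assuming commutativity. For $\zeta=\alpha=1$, two sweeps are necessary and sufficient for a consistent, unconditionally stable backward Euler scheme, and three suffice for BDF2. For A-stable one-step methods with a single real pole and $0<\alpha<2\zeta$, some fixed number $l\ge3$ of sweeps is unconditionally stable exactly when $|R(\infty)|<1$.

Several points remain open. Theorem 4.3(ii) does not cover $l=2$, where the classical order is only one. For the $\theta$-method, the energy bound of Theorem 4.1 uses about twice as many sweeps as the spectral bound of Theorem 4.4. Above order two, we have proved error bounds uniform in $K,L$ only for commuting pairs. All our results also assume that the real solves are exact.
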